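# How Many Service Options Does Multiresource-Job Scheduling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs with continuously distributed resource requirements can be scheduled by rounding each requirement to a grid of $K$ values per resource and running MaxWeight over a list of packings, called service options. Short lists are known to suffice for symmetric or decreasing densities. We determine how long the list must be when it is chosen without knowledge of the distribution. A slot in an option may hold any job that fits in it, but no jobs are added by backfilling.

Suppose the list must retain a fixed fraction $\alpha\in(2/3,1)$ of the throughput of full discretized MaxWeight, for every distribution. With one resource, the shortest list has $\Theta(K^{k-2})$ options, where $k$ is the least integer with $\alpha\le 1-1/(2^k-1)$. In particular, lists of linear length can guarantee $6/7$ and no more. With $d\ge2$ resources, the shortest list has $K^{d(k-2)+o(1)}$ options, where now $k=\lceil 1/(1-\alpha)\rceil$.

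We also consider densities whose Lipschitz constant is at most a fixed, sufficiently large number (36 suffices for one resource). Retaining a $1-\varepsilon$ fraction of the optimal throughput on this class takes $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$ options, however the requirements are discretized.

## 1 Introduction

A multiresource job (MRJ) holds fixed amounts of several resources, such as CPU and memory, throughout its service. A scheduler must decide which jobs to run together. Policies with throughput guarantees typically make this decision by consulting a list of feasible packings.

Yao, Kowalik and Grosof [1] study this problem when requirements have a continuous distribution. They round requirements to a grid with parameter $K$. For Lipschitz densities, they prove that MaxWeight on a fine enough grid stabilizes every system that can be stabilized.

The full list of service options is very long, so they introduce sublists called *efficient sets*. Their 2-Bucket and 2-Job sets have size proportional to the number of job types, but their guarantees need a decreasing or a centrally symmetric density. Their Extreme-vertices set needs no such assumption, but it is much larger, and they note that there remains room for improvement. This leads to our question:

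> *How small can an efficient set be if it has to work without assumptions on the shape of the requirement distribution?*

We first fix the grid and ask for a fixed fraction $\alpha>2/3$ of the throughput that the grid permits. We find the exact exponent of $K$ for every such $\alpha$ and every number of resources. The exponent is a step function of $\alpha$. With one resource, it increases by one just after each of the values
$$\tfrac67,\quad \tfrac{14}{15},\quad \tfrac{30}{31},\quad\tfrac{62}{63},\quad\dots$$
With $d\ge2$ resources, it increases by $d$ just after each of $\frac34,\frac45,\frac56,\dots$ A second resource therefore makes the exponent exponentially larger, as Table 1 shows.

| Fraction of throughput retained | $3/4$ | $6/7$ | $0.9$ | $0.95$ | $0.99$ |
|---|---|---|---|---|---|
| Exponent of $K$, one resource | 1 | 1 | 2 | 3 | 5 |
| Exponent of $K$, two resources | 4 | 10 | 16 | 36 | 196 |

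*Table 1: Growth exponent of the smallest efficient set, as $K\to\infty$.*

The hard distributions for these results become more sharply peaked as $K$ grows. We therefore also study densities with a fixed, sufficiently large Lipschitz constant. On this class, no set of polynomially many options in $1/\varepsilon$ retains a $1-\varepsilon$ fraction of the optimal throughput, even with nonuniform discretization. The Extreme-vertices set of [1] has optimal size up to the constant in the exponent.

Our bounds count the options in a list that is fixed before the distribution is known. They are not bounds on running time, because dynamic programming can search all options without listing them. They also do not cover Backfilling, which serves packings outside the list.

The remaining sections are as follows:

- Section 2 discusses related results and the sources of our techniques.
- Section 3 defines the system and efficient sets.
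- Section 4 states the three theorems.
- Section 5 proves them.

## 2 Prior Work

### 2.1 Scheduling with Few Service Options

With finitely many job classes, MaxWeight is throughput-optimal [2, 3]. For general requirement distributions, the closest earlier result besides [1] is due to Psychas and Ghaderi [4], who study one resource in slotted time. When requirements are at least $2^{-J}$, they achieve $2/3$ of the optimal throughput with $4J-4$ options. They also show that rounding to a fixed finite partition cannot guarantee more than $2/3$ of the optimum for all distributions.

That obstruction is why our first two theorems compare against the best throughput on the same grid, and why our third assumes a Lipschitz bound. The constant $2/3$ is the case $k=2$ of the thresholds $1-1/(2^k-1)$ in Theorem 1. We know of no earlier tight bounds on the size of a distribution-independent list above this threshold.

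### 2.2 Sparse Packings and Knapsack Approximation

Eisenbrand and Shmonin [5] bound the number of distinct items in an optimal packing by exchanging two subsets with equal sums. This argument gives a quasi-polynomial upper bound on the number of extreme packings; see Shlyk [6] for one resource. Approximate packings with few items or item types are studied by Jansen and Kraft [7] and by Kuhlmann, Oertel and Weismantel [8]. The latter use an approximate pigeonhole argument to obtain exponentially small errors.

Our one-resource construction uses such an exchange for a different purpose. It frees capacity, and that capacity determines how coarsely the remaining slots can be rounded.

We borrow three further ideas. Replacing light items by a basic solution of a linear program is standard in knapsack approximation [9]. The harmonic potential in Lemma 5 is the one used in proportional approval voting [10]. The prices in Section 5.6 are a form of dual-feasible function, and we use the usual symmetrization of such functions [11].

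## 3 Model

### 3.1 Basic Notation

Vectors are compared entrywise by $\preceq$, and $\mathbf 1$ is the all-ones vector. We write $|y|$ for the sum of the entries of $y\in\mathbb N^k$, and $x^+=\max(x,0)$. Logarithms are in base 2. Implied constants may depend on $d$, $\alpha$ and a fixed Lipschitz bound $C$, but not on $K$ or $\varepsilon$.

### 3.2 The Continuous MRJ System

We use the model of [1]. There are $d$ resources, each of capacity 1. Jobs arrive as a Poisson process of rate $\lambda$. They have i.i.d. requirements distributed as $V\in(0,1]^d$, and independent, unobserved $\mathrm{Exp}(1)$ durations.

A Markovian policy serves a set of jobs whose requirements sum to at most $\mathbf 1$, and it may preempt. The system is *stable* if the empty state is positive recurrent. Let $\lambda^*(V)$ be the supremum of the arrival rates at which some policy is stable.

### 3.3 Service Options and Efficient Sets

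A *service option* is a finite multiset of *slots* in $(0,1]^d$ whose sum is at most $\mathbf 1$. A set of jobs *fits* the option if the jobs can be assigned to distinct slots, each at least as large as its job in every resource.

Given a finite set $E$ of options, an *$E$-policy* is one whose jobs in service always fit some option of $E$. Let $\lambda_E(V)$ be the supremum of the arrival rates at which some $E$-policy is stable, or 0 if there are none.

Under $K$-discretization, a job with requirement $v$ has *type* $\lceil Kv\rceil\in\Gamma=\{1,\dots,K\}^d$. Let $C_K$ be the set of options whose slots lie on the grid. We write these slots in integer units, so that they belong to $\Gamma$ and each capacity is $K$. Put $\lambda_K=\lambda_{C_K}$. This is the stability boundary of the policy $K$-MW of [1].

**Definition 1.** A set $E\subseteq C_K$ is *$\alpha$-efficient* if $\lambda_E(V)\ge\alpha\lambda_K(V)$ for every $V$ with a Lipschitz density, with no bound on the Lipschitz constant. Let $N_d(K,\alpha)$ be the least size of such a set.

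**Definition 2.** Let $R_d(C,\varepsilon)$ be the least size of a set $E$ of options, with arbitrary real slots, such that $\lambda_E(V)\ge(1-\varepsilon)\lambda^*(V)$ for every $V$ with a $C$-Lipschitz density.

In the Efficient MaxWeight policies of [1], a slot serves only jobs of its own type. These are $E$-policies, so our lower bounds apply to them. The bounds also apply to nonpreemptive policies that move between options of $E$ by letting jobs drain.

Our upper bounds on $N_d$ do use the freedom to put a smaller job in a slot. Given queue lengths $q_i$, the policy selects $M\in E$ to maximize
$$\sum_{s\in M}\max_{i\preceq s}q_i, \tag{1}$$
and assigns each slot to a type that attains its maximum.

## 4 Main Results

We begin with a single resource.

**Theorem 1 (One resource).** *Fix $\alpha\in(2/3,1)$, and let $k\ge3$ be the least integer with $\alpha\le1-1/(2^k-1)$. Then*
$$N_1(K,\alpha)=\Theta(K^{k-2}).$$

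The proof is in Sections 5.2 and 5.3.

*Proof Sketch:* For the lower bound, we find $\Omega(K^{k-2})$ options that each have $k-1$ slots and cannot be omitted. For the upper bound, we show that any $k$ slots admit an exchange that costs at most a $1/(2^k-1)$ fraction of the weight. If every such exchange frees little capacity, then the slot sizes nearly satisfy many linear relations, and few rounded options have that property. $\square$

With two resources, an exchange that frees one resource can overload the other. This changes the answer.

**Theorem 2 (Several resources).** *Fix $d\ge2$ and $\alpha\in(2/3,1)$, and let $k=\lceil1/(1-\alpha)\rceil\ge4$. Then*
$$N_d(K,\alpha)=K^{d(k-2)+o(1)}.$$
*The lower bound holds in the stronger form $\Omega(K^{d(k-2)})$.*

The proof is in Sections 5.2, 5.4 and 5.5.

*Proof Sketch:* The lower bound again counts options that cannot be omitted. For the upper bound, we split the slots of an optimal option into $k$ classes and discard the lightest class. A coloring lemma gives a split in which every class, if discarded, leaves at most $(k-2+o(1))d\log K$ bits to be specified. $\square$

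The sets constructed for both theorems are explicit. Their guarantee under policy (1) holds for every distribution, including those without a density.

Our last theorem fixes the smoothness of the density and removes the grid.

**Theorem 3 (Fixed Lipschitz constant).** *For each $d\ge1$ there is a constant $C_d$, with $C_1=36$, such that for every fixed $C\ge C_d$,*
$$R_d(C,\varepsilon)=2^{\Theta(\log^2(1/\varepsilon))}\qquad\text{as }\varepsilon\to0.$$
*The upper bound is attained by the Extreme-vertices set of [1] with $K=O(1/\varepsilon)$.*

The proof is in Section 5.6.

*Proof Sketch:* We add $k=\Theta(\log(1/\varepsilon))$ tiny bumps, at random positions, to a symmetric density. A short list is unlikely to contain an option that closely fits more than a quarter of the bumps. We then construct prices showing that throughput is lost, however the bump jobs are combined with the other jobs. $\square$

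For one resource, the hard densities converge uniformly to a symmetric triangular density. For that limit, the 2-Job set of [1] needs only $O(1/\varepsilon)$ options.

## 5 Proofs

Section 5.1 reduces stability to statements about weights. Section 5.2 proves the lower bounds in Theorems 1 and 2, and Sections 5.3–5.5 prove the upper bounds. Section 5.6 proves Theorem 3.

### 5.1 Stability Conditions

We use the standard MaxWeight theorem [2, 3]; see also [1, Lemma 1]. Suppose that jobs fall into finitely many classes, and that a finite set of feasible class-count vectors is given. If some convex combination of these vectors serves every class that has arrivals strictly faster than it arrives, then MaxWeight over this set is stable.

**Lemma 1.** *Let $u\ge0$ be a bounded measurable price on requirements. If a stable policy almost surely serves only sets of total price at most $B$, then $\lambda\,\mathbb E u(V)\le B$.*

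*Proof.* Consider a cycle between successive entrances to the empty state. It has finite mean length $m$. The total price of its arrivals has expectation $m\lambda\mathbb Eu(V)$. Each job in service completes at rate 1, so the total price of its completions has expectation at most $mB$. The two totals are equal. $\square$

For $E\subseteq C_K$, let $\bar E$ be the set of type-count vectors that fit some option of $E$. Let $p$ be the vector of type probabilities.

**Lemma 2.** *We have $\lambda_E(V)=\max\{\lambda:\lambda p\in\operatorname{conv}\bar E\}$, and policy (1) is stable for $\lambda<\lambda_E(V)$.*

*Proof.* The set $\operatorname{conv}\bar E$ is closed downward in the nonnegative orthant. If $\lambda p$ lies outside it, a nonnegative vector separates them, and Lemma 1 rules out stability. For $\lambda$ below the maximum, apply the MaxWeight theorem. Policy (1) is MaxWeight over $\bar E$. $\square$

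For a function $w$ on $\Gamma$, write $w(M)=\sum_{s\in M}w(s)$.

**Lemma 3.** *Suppose that every nondecreasing $w:\Gamma\to[0,\infty)$ satisfies*
$$\max_{M\in E}w(M)\ge\alpha\max_{M\in C_K}w(M).$$
*Then $\lambda_E(V)\ge\alpha\lambda_K(V)$ for every $V$.*

*Proof.* Given $q\in\mathbb R^\Gamma$, take $w(s)=\max_{i\preceq s}q_i^+$. Then
$$\max_{y\in\bar E}\langle q,y\rangle=\max_{M\in E}w(M)\ge\alpha\max_{M\in C_K}\langle q,M\rangle.$$
Hence $\alpha\operatorname{conv}C_K\subseteq\operatorname{conv}\bar E$, and Lemma 2 applies. $\square$

Both constructions use the geometric grid
$$G_\theta=\{\lfloor(1+\theta)^j\rfloor:j\ge0\}.$$
For every integer $x\ge1$, it contains a point of $[x,(1+\theta)x]$. For every real $z\ge0$, the set $G_\theta\cup\{0\}$ contains a point of $[z/(1+\theta)-1,\,z]$.

### 5.2 Proof of the Lower Bounds in Theorems 1 and 2

**Lemma 4.** *Let $t_1,\dots,t_j$ be distinct types with sum $K\mathbf 1$, and let $w_1,\dots,w_j\ge0$ have sum $W$. Suppose that every $y\in\mathbb N^j\setminus\{\mathbf 1\}$ with $\sum_i y_it_i\preceq K\mathbf 1$ has $w\cdot y\le W-1$. Then every $\alpha$-efficient set with $\alpha>1-1/W$ contains the option $\{t_1,\dots,t_j\}$.*

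*Proof.* Choose a Lipschitz density that gives probability $1/j$ to each type $t_i$. By Lemma 2, $\lambda_K\ge j$.

Since the types sum to $K\mathbf 1$, the only option in $C_K$ that fits one job of each type is $\{t_1,\dots,t_j\}$ itself. If $E$ omits it, Lemma 1 gives $\lambda_EW/j\le W-1$. Thus $\lambda_E\le(1-1/W)\lambda_K$. $\square$

In both cases below we take $j=k-1$. The minimality of $k$ then gives $\alpha>1-1/W$.

**One resource.** For $0\le i<j$, put
$$w_i=2^i,\qquad a_i=\frac{2^i+1/j}{2^j}.$$
Then $W=2^j-1$ and $\sum_i a_i=1$.

Let $y\ne\mathbf 1$ have $w\cdot y\ge W$. If $w\cdot y=W$, then $|y|\ge j+1$, because the binary expansion is the unique shortest representation of $W$ as a sum of powers of two. Otherwise $w\cdot y\ge2^j$ and $|y|\ge1$. In either case,
$$a\cdot y=\frac{w\cdot y+|y|/j}{2^j}\ge1+\frac1{j2^j}.$$

The margin is uniform in $y$, and all $a_i$ are positive. So Lemma 4 applies to every integer vector $t$ with sum $K$ for which $t/K$ lies in a small fixed neighborhood of $a$. There are $\Omega(K^{j-1})=\Omega(K^{k-2})$ such vectors, and they give distinct options.

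**Several resources.** Take $w_i=1$, so $W=j$. Choose $u\in(-1/j,1/j)^j$ with $\sum_i u_i=0$ such that $u\cdot y\ne0$ for every $y\ne\mathbf 1$ with $|y|=j$. This excludes only finitely many proper subspaces of the hyperplane $\sum_i u_i=0$. Put
$$a_i=\left(\tfrac1j+u_i,\ \tfrac1j-u_i,\ \tfrac1j,\dots,\tfrac1j\right).$$
These vectors are distinct and sum to $\mathbf 1$.

Every $y\ne\mathbf 1$ with $|y|=j$ strictly overloads one of the first two resources. There are finitely many such $y$, so this remains true in a neighborhood of $(a_1,\dots,a_j)$. If $|y|>j$, then $y$ has a repeated element, and so contains a submultiset of size $j$ other than $\mathbf 1$. Hence it is also infeasible.

Lemma 4 therefore applies to all tuples of types with sum $K\mathbf 1$ that lie in this neighborhood after scaling. There are $\Omega(K^{d(j-1)})=\Omega(K^{d(k-2)})$ of them. $\square$

### 5.3 Proof of the Upper Bound in Theorem 1

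A *signed sum* of $k$ numbers is a combination of them with coefficients in $\{-1,0,1\}$, not all zero. Call a list *$\tau$-dependent* if every $k$ of its entries have a signed sum of absolute value at most $\tau$. Lists with fewer than $k$ entries are $0$-dependent. Set
$$\delta=\frac1{2^k-1},\qquad \eta=\frac\delta8,\qquad A=\frac4\delta,\qquad B=k+\frac{4(1+A)}\eta,\qquad\theta=\frac1{2A}.$$

**The efficient set.** For each power of two $\rho\le K$, include all options of the following form. There are $n\le1/\eta$ *main slots*, of sizes $\rho x_1,\dots,\rho x_n$. The $x_i$ are positive integers such that
$$(x_1,\dots,x_n)\text{ is }B\text{-dependent},\qquad 0\le K/\rho-\sum_ix_i\le B. \tag{2}$$
The remaining capacity is either left empty or filled with as many slots of a single size $g\in G_\theta$ as fit.

**Its size.** Fix $\rho$ and $n$. There are $O(1)$ ways to choose, for every $k$ indices, a signed sum and its integer value in $[-B,B]$.

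Each consistent choice defines an affine subspace of dimension at most $k-1$. Indeed, a subspace of larger dimension would project onto all of $\mathbb R^k$ in some $k$ coordinates, contradicting their equation. There are now two possibilities.

- If $\sum_i x_i$ is constant on the subspace, this constant is determined by one of $O(1)$ choices. It is therefore $O(1)$, and there are $O(1)$ positive integer solutions.
- Otherwise, each of the $O(1)$ values of $\sum_i x_i$ allowed by (2) leaves an affine subspace of dimension at most $k-2$. This contains at most $(K/\rho)^{k-2}$ admissible integer points.

The filler size satisfies $g\le B\rho$, so it has $O(\log 2\rho)$ possible values. Since $k\ge3$, the total number of options is
$$\sum_{\rho=1,2,4,\dots}O\big((K/\rho)^{k-2}\log2\rho\big)=O(K^{k-2}).$$

**Its guarantee.** We verify the condition of Lemma 3 with $\alpha=1-\delta$. Let $w\ge0$ be nondecreasing, and normalize the maximum weight of an option to 1. Since $\lfloor K/a\rfloor w(a)\le1$, we have
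$$w(a)\le 2a/K. \tag{3}$$

Take an optimal option. By enlarging one slot, we may assume that its sizes sum to $K$. Call a slot *large* if its size exceeds $\eta K$, and *small* otherwise. Let $s$ be the total size of the small slots. If $s>0$, let $b$ be the small slot size with the greatest ratio $w(b)/b$. Let $\tau$ be the least number for which the list of large sizes is $\tau$-dependent.

We first construct a feasible option consisting of large slots and $t\ge0$ slots of size $b$. Writing $\sigma$ for its unused capacity, it will satisfy:

1. its weight is at least $1-\delta$;
2. its list of large sizes is $A\sigma$-dependent;
3. $tb\le A\sigma$.

When $s=0$, we take $t=0$ and omit all terms involving $b$.

*Case 1: $s>\delta K/2$.* Keep the large slots and take $t=\lfloor(s-\delta K/4)/b\rfloor$. Then $\sigma=s-tb$ lies in $[\delta K/4,\,3\delta K/8]$. By (3), the weight lost is at most $\sigma w(b)/b\le2\sigma/K<\delta$. Properties 2 and 3 hold because $A\sigma\ge K$.

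*Case 2: $s\le\delta K/2$ and $\tau\le2s$.* Keep the large slots and take $t=0$. By (3), the weight lost is at most $2s/K\le\delta$. Here $\sigma=s$, so $\tau\le2\sigma$.

*Case 3: $s\le\delta K/2$ and $\tau>2s$.* Some $k$ large slots have all their signed sums at least $\tau$ in absolute value. Their $2^k$ subsets have weights in $[0,1]$, so two distinct subsets differ in weight by at most $\delta$.

Remove the common elements of these subsets, and call the results $S$ and $S'$. Their total sizes differ by at least $\tau$; let $S$ have the greater total. Replace $S$ by a second copy of $S'$. This loses weight at most $\delta$ and frees capacity at least $\tau$.

The new list of large sizes is still $\tau$-dependent. Any $k$ of its entries either come from $k$ distinct original slots or include two copies of one slot.

Replace the small slots by $t=\lceil s/b\rceil$ slots of size $b$, which loses no weight. Since $tb\le2s<\tau$, we have $\sigma\ge\tau-s>\tau/2$. All three properties follow.

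It remains to round this option. It has at most $1/\eta$ large slots. Let $\rho$ be the largest power of two not exceeding $\max(1,\eta\sigma/2)$, so that $\sigma\le4\rho/\eta$.

Round each large slot up to a multiple $\rho x_i$ of $\rho$. This uses extra capacity at most $(\rho-1)/\eta\le\sigma/2$. Round $b$ up to $g\in G_\theta$ with $g\le(1+\theta)b$. By property 3, this uses extra capacity at most $\theta tb\le\sigma/2$. Thus the rounded large slots and $t$ slots of size $g$ fit together, and no weight is lost.

By property 2, the rounded sizes are $(A\sigma+k\rho)$-dependent, and $A\sigma+k\rho\le B\rho$. Also,
$$K-\rho\sum_ix_i\le\sigma+tb\le(1+A)\sigma\le B\rho.$$
So (2) holds, and the efficient set contains an option of weight at least $1-\delta$. $\square$

### 5.4 A Coloring Lemma

**Lemma 5.** *Let $k\ge4$, and let $\mathcal E$ be a family of $R$ subsets of a finite set $I$, with repetitions allowed. Then $I$ can be partitioned into $k$ classes, possibly empty, such that every class $D$ satisfies*
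$$\sum_{e\in\mathcal E:\ e\cap D=\emptyset}(|e|-1)^+\le(k-2)R.$$

*Proof.* Let $H(x)=1+\frac12+\dots+\frac1x$, with $H(0)=0$. Choose a partition $D_1,\dots,D_k$ that maximizes
$$\Psi=\sum_{e\in\mathcal E}\sum_{c=1}^kH(|e\cap D_c|).$$

Fix a class $D$. Consider each move of one element into $D$, with coefficient 1. Also consider each move of one element from $D$ to another class, with coefficient $1/(k-1)$. No move increases $\Psi$, so the weighted sum of the changes is at most 0.

We compute the contribution $g(e)$ of one set $e$ to this sum. Let $x=|e\cap D|$ and $y=|e|-x$. Let $x_1,\dots,x_{k-1}$ be the sizes of the intersections of $e$ with the other classes, and suppose that $t$ of them are positive. Then
$$g(e)=\frac y{x+1}-t+\frac{x}{k-1}\sum_{c=1}^{k-1}\frac1{x_c+1}-\mathbb 1\{x>0\}.$$
Since $\sum_eg(e)\le0$, it suffices to prove
$$g(e)\ge(|e|-1)^+\,\mathbb 1\{x=0\}-(k-2). \tag{4}$$

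If $x=0$, then $g(e)=|e|-t$. Inequality (4) follows from $t\le k-1$, and is trivial when $e$ is empty.

Suppose $x\ge1$. By convexity and $k\ge4$,
$$\frac1{k-1}\sum_{c}\frac1{x_c+1}\ge\frac{k-1}{y+k-1}\ge\frac3{y+3}.$$
It is therefore enough to show that
$$h:=\frac y{x+1}+\frac{3x}{y+3}\ge t-k+3.$$
This is immediate for $t\le k-3$. The other cases are as follows.

- If $t=k-2$, then $y\ge2$, so $3/(y+3)\ge1/y$. The arithmetic–geometric mean inequality gives $h\ge2\sqrt{x/(x+1)}\ge1$.
- If $t=k-1$ and $x\ge2$, then $y\ge3$, so $3/(y+3)\ge3/(2y)$. Hence $h\ge2\sqrt{3x/(2x+2)}\ge2$.
- If $t=k-1$ and $x=1$, then $h=y/2+3/(y+3)$. This equals 2 at $y=3$ and exceeds 2 for $y\ge4$. $\square$

We will need to leave a few elements uncolored.

**Lemma 6.** *In the setting of Lemma 5, let $|I|=n$, and let $m$ be a positive integer with $\sqrt n>m+1$. There is a set $Q\subseteq I$ of size $m$, and a partition of $I\setminus Q$ into $k$ classes, such that every class $D$ satisfies*
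$$\sum_{e\cap D=\emptyset}(|e|-1)^+\le(k-2+\gamma_n)R,\qquad\text{where }\ \gamma_n=\frac m{\sqrt n}+\frac{m(k-2)}{\sqrt n-m-1}.$$

*Proof.* Call $e$ *short* if $|e|\le\sqrt n$, and *long* otherwise. Let $Q$ consist of the $m$ elements that lie in the fewest short sets. Then $\sum_{e\text{ short}}|e\cap Q|\le mR/\sqrt n$.

Apply Lemma 5 to the sets $e\setminus Q$. Each class then misses at most $(k-2)R/(\sqrt n-m-1)$ long sets, and each of these has at most $m$ elements of $Q$. Now sum the inequality $(|e|-1)^+\le(|e\setminus Q|-1)^++|e\cap Q|$ over the sets that the class misses. $\square$

### 5.5 Proof of the Upper Bound in Theorem 2

Put $m=dk$, $\theta=1/(2k)$ and $J=\lfloor\log K\rfloor+1$. Fix an integer $n$ with $\sqrt n>m+1$; implied constants in this subsection may depend on $n$. Let
$$X=(4n)^{nd}\,2^{dJ(k-2+\gamma_n)}.$$

**The efficient set.** A *pack* is an option with at most $d$ distinct slot types, all of whose coordinates and multiplicities belong to $G_\theta$. The empty pack is allowed.

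Include every option that consists of a pack and at most $n$ *main slots*, subject to the following conditions:

- In each resource $r$, one main slot (if there are any) takes all the capacity left by the other slots.
- In resource $r$, each other main slot $i$ has size $\rho_rx_{ir}$. Here $\rho_r\le K$ is a power of two and $x_{ir}$ is a positive integer.
- The product of all these integers $x_{ir}$ is at most $X$.

**Its size.** There are $(\log K)^{O(1)}$ choices for the pack, the number of main slots, the distinguished slots and the $\rho_r$. The number of $\ell$-tuples of positive integers with product at most $X$ is at most $X(1+\ln X)^\ell$, and here $\ell\le nd$. The set therefore has at most
$$K^{d(k-2+\gamma_n)}(\log K)^{O(1)}$$
options. Since $\gamma_n\to0$, it suffices to show that for each fixed $n$ the set is $(1-1/k)$-efficient.

**Its guarantee.** Let $w\ge0$ be nondecreasing, and take an optimal option, normalized to have weight 1. Let $I$ be its $n$ heaviest slots. If there are fewer than $n$, add dummy slots of size and weight zero. Let $w_*$ be the least weight in $I$. Call the slots outside $I$ *light*, and let $W_0$ be their total weight.

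*Step 1: replace the light slots by a pack.* Consider the linear program that maximizes weight over nonnegative real multiplicities of the light types, using no more of any resource than the light slots do. Its value is at least $W_0$. It has $d$ constraints, so some optimal solution uses at most $d$ types.

Round the coordinates of these types up into $G_\theta$, by a factor of at most $1+\theta$. Replace each multiplicity $z$ by an element of $G_\theta\cup\{0\}$ in the interval
$$\left[\frac z{(1+\theta)^2}-1,\ \frac z{1+\theta}\right].$$
The result is a pack that uses no more of any resource than the light slots. Its weight is at least
$$\frac{W_0}{(1+\theta)^2}-dw_*\ \ge\ W_0-\frac{W_0}k-dw_*. \tag{5}$$

*Step 2: discard a class.* Let $a_{ir}$ be the size of slot $i\in I$ in resource $r$. Define $dJ$ sets
$$e_{rj}=\{i\in I:a_{ir}\ge2^j\},\qquad1\le r\le d,\quad0\le j<J.$$
Apply Lemma 6 to these sets, and discard the lightest class $D$. Since $w(Q)\ge dkw_*$,
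$$w(D)\le\frac{1-W_0-w(Q)}k\le\frac{1-W_0}k-dw_*.$$
Together with (5), this shows that the total weight lost is at most $1/k$. Call the non-dummy slots of $I\setminus D$ *survivors*. If there are none, the pack alone is the required option.

*Step 3: round the survivors.* Fix a resource $r$. Let $\sigma_r=\max_{i\in D}a_{ir}$, with $\sigma_r=0$ if $D$ is empty. At least $\sigma_r$ units of this resource are now free.

Let $\rho_r$ be the largest power of two not exceeding $\max(1,\sigma_r/n)$. Let $i_r$ be a survivor that is largest in resource $r$. Round every other survivor up to $\rho_rx_{ir}$, where $x_{ir}=\lceil a_{ir}/\rho_r\rceil$. This uses at most $n(\rho_r-1)\le\sigma_r$ extra units. We can therefore give $i_r$ all the remaining capacity without shrinking it. No weight is lost in this step.

It remains to bound the product of the $x_{ir}$. Let $\beta_{ir}$ and $\kappa_r$ be the numbers of binary digits of $a_{ir}$ and $\sigma_r$, where 0 has no digits. Then $a_{ir}<2^{\beta_{ir}}$ and $\rho_r\ge2^{\kappa_r}/(4n)$, so
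$$x_{ir}\le4n\,2^{(\beta_{ir}-\kappa_r)^+}.$$

The set $e_{rj}$ misses $D$ exactly when $j\ge\kappa_r$. In that case it consists of survivors, and it contains $i_r$ if it is nonempty. Also, $i\in e_{rj}$ exactly when $j<\beta_{ir}$. Hence
$$\sum_r\ \sum_{\text{survivors }i\ne i_r}(\beta_{ir}-\kappa_r)^+=\sum_{r,j:\ e_{rj}\cap D=\emptyset}(|e_{rj}|-1)^+\le dJ(k-2+\gamma_n).$$
The product of the $x_{ir}$ is thus at most $X$. The rounded option belongs to the efficient set, and Lemma 3 completes the proof. $\square$

### 5.6 Proof of Theorem 3

#### 5.6.1 Upper Bound

We use the rounding-down argument of [1], followed by the support bound of [5].

A $C$-Lipschitz density is at most $F=1+C\sqrt d$. Thus $\mathbb EV_1\ge1/(2F)$, and Lemma 1 gives $\lambda^*\le2F$.

Define $p^-(i)=p(i+\mathbf 1)$ if $i+\mathbf 1\in\Gamma$, and $p^-(i)=0$ otherwise. Treating interior and boundary types separately gives
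$$\sum_i\big(p(i)-p^-(i)\big)^+\le\frac{C'}K,\qquad\text{where }C'=C\sqrt d+dF.$$

Suppose that some policy is stable at rate $\lambda$. Take any feasible set of jobs, delete those whose type has a coordinate equal to 1, and lower the other types by $\mathbf 1$. The result is an element of $C_K$. So Lemma 1 and separation give $\lambda p^-\in\operatorname{conv}C_K$.

The excess $(p-p^-)^+$ can be served one job at a time. Therefore $1/\lambda_K\le1/\lambda^*+C'/K$, and $K=\lceil2FC'/\varepsilon\rceil$ gives $\lambda_K\ge(1-\varepsilon)\lambda^*$.

The extreme points of $\operatorname{conv}C_K$ attain the boundary $\lambda_K$. In an extreme point, no two distinct subsets of the types present have the same sum. Otherwise, exchanging them in both directions would express the point as a midpoint. These sums lie in $\{0,\dots,K\}^d$, so at most $d\log(K+1)$ types are present. There are at most $K^{d+1}$ choices for a type and its multiplicity. Hence there are $2^{O(\log^2K)}$ extreme points.

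#### 5.6.2 Lower Bound

Let $k$ be a large multiple of 4, and let $E$ be any set of at most $2^{k^2/5}$ options. We construct a $C_d$-Lipschitz density with
$$\lambda_E<\big(1-2^{-(3d+5)k}\big)\lambda^*. \tag{6}$$
Taking $k$ to be the largest multiple of 4 with $2^{-(3d+5)k}\ge\varepsilon$ then proves the theorem.

**Step 1: an isolated exact packing.** For $0\le i<k$, set
$$b_i=k2^k+2^i,\qquad T=\sum_ib_i=k^22^k+2^k-1.$$
The only $y\in\mathbb N^k$ with $b\cdot y=T$ is $\mathbf 1$. Indeed, $|y|>k$ makes the sum too large, and $|y|<k$ makes it too small. If $|y|=k$, then $\sum_i y_i2^i=2^k-1$ is a representation with $k$ terms, so it is the binary expansion.

Rescale the first resource to have capacity $T$. In Steps 1, 2, 4 and 5, "size" refers to this resource.

Put $\omega=2^{-k}$ and $\zeta=2k\omega$. Let $\xi_1,\dots,\xi_{k-1}$ be independent and uniform on $[0,k^{-3}]$, and set
$$\xi_0=-k\omega-\sum_{i\ge1}\xi_i,\qquad a_i=b_i+\xi_i.$$
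Then $\sum_i(a_i+\omega)=T$. For large $k$, we also have $|\xi_i|\le2k^{-2}$ and $k2^k\le a_i\le(k+1)2^k$.

If $a\cdot y\le T$, then $|y|\le k$, and so $b\cdot y\le T+2/k$. Since $b\cdot y$ is an integer,
$$a\cdot y\le T\ \text{ and }\ y\ne\mathbf 1\quad\Longrightarrow\quad b\cdot y\le T-1. \tag{7}$$

**Step 2: avoid the listed options.** Say that an option *tracks* $i$ if it has a slot with size in $[a_i,a_i+\zeta]$.

An option has at most $k$ slots of size at least $k2^k$. It therefore tracks each $i\ge1$ with probability at most $k\zeta k^3=2k^52^{-k}$, independently over $i$. For large $k$, the probability that it tracks at least $k/4$ of these indices is at most
$$2^k\big(2k^52^{-k}\big)^{k/4}<2^{-k^2/5}.$$
By a union bound, we can fix $a$ so that no option of $E$ tracks more than $k/4$ indices, including index 0.

**Step 3: the density.** A *tent* on an interval is the symmetric triangular probability density on that interval. Let $h=\omega/T$ and $\mu=kh^{d+1}$. In the original units, $V$ is the following mixture.

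- With probability $1-\mu$, the job is a *background job*. Its density is the product of a tent on $[1/3,2/3]$ in the first resource and tents on $[0,1/2]$ in the others.
- For each $i$, with probability $\mu/k$ the job belongs to *bump $i$*. Its density is the product of a tent on $[a_i/T,\,a_i/T+h]$ in the first resource and tents on $[0,h]$ in the others.

These components have disjoint supports. Each weighted bump has partial derivatives bounded by $2^{d+1}$, and the background depends only on $d$. So the density has a Lipschitz constant $C_d$ independent of $k$. For $d=1$, we can take $C_1=36$.

We next bound $\lambda^*$ from below. One job from each bump can be served simultaneously. Divide the background jobs into $2n$ equally likely classes, in increasing order of their first requirement. By symmetry, class $j$ can run with class $2n-j$ for $1\le j<2n$, and class $2n$ can run alone.

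This time-sharing uses time $1/k$ per bump job and $1/2+1/(4n)$ per background job. Applying the MaxWeight theorem and letting $n\to\infty$ gives
$$\lambda^*\ge\frac1c,\qquad\text{where }c=\frac{1-\mu}2+\frac\mu k. \tag{8}$$

**Step 4: prices.** For $y\in\mathbb N^k$ and $z\in[T/3,2T/3]$, define
$$\psi(y)=a\cdot y+\zeta\,\mathbb 1\{y\preceq\mathbf 1\},\qquad\varphi(z)=\max\{b\cdot y:\psi(y)\le z\}.$$

Since $\psi(y+y')\le\psi(y')+a\cdot y$, we have
$$\varphi(z')\ge\varphi(z)+b\cdot y\qquad\text{whenever }z'\ge z+a\cdot y. \tag{9}$$
We also have
$$\varphi(z)+\varphi(T-z)\le T-1. \tag{10}$$
To see this, suppose $\psi(y)+\psi(y')\le T$. We cannot have $y+y'=\mathbf 1$, because the left side would then equal $T-k\omega+2\zeta>T$. So (7) applies to $y+y'$.

Give a job from bump $i$ the price $b_i$. Give a background job of size $z$ the price
$$u(z)=\tfrac12\big(T-1+\varphi(z)-\varphi(T-z)\big).$$
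Then $u(z)+u(T-z)=T-1$, and (10) gives $u\ge\varphi\ge0$. Applying (9) to both occurrences of $\varphi$ shows that $u$ satisfies (9) as well.

**Step 5: every set that fits an option of $E$ has price at most $T-1$.** Let $y$ count the bump jobs in such a set. Their slots have total size at least $a\cdot y$.

If $y\preceq\mathbf 1$ and $|y|>k/4$, then one of these jobs belongs to an untracked bump $i$. Its slot is larger than $a_i+\zeta$. We conclude that
$$\text{the bump jobs occupy slots of total size at least }\psi(y),\ \text{ unless }y\preceq\mathbf 1\text{ and }|y|\le k/4. \tag{11}$$

Background sizes almost surely exceed $T/3$, so the set has at most two background jobs.

- *No background job.* Since $\psi(\mathbf 1)=T-k\omega+\zeta>T$, statement (11) rules out $y=\mathbf 1$. By (7), the price is at most $T-1$.

- *One background job, of size $z$.* We claim that $\psi(y)\le T-z$. This follows from (11) except in the excluded case. In that case, for large $k$,
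$$\psi(y)\le\tfrac k4(k+1)2^k+\zeta<T/3\le T-z.$$
Therefore $b\cdot y\le\varphi(T-z)\le u(T-z)=T-1-u(z)$.

- *Two background jobs, of sizes $z$ and $z'$.* Here $T-z'\ge z+a\cdot y$. Inequality (9) for $u$ gives $u(z)+b\cdot y\le u(T-z')=T-1-u(z')$.

**Step 6: the throughput loss.** By symmetry, a background job has mean price $(T-1)/2$. The mean price of an arriving job is thus
$$(1-\mu)\frac{T-1}2+\frac{\mu T}k=(T-1)\left(c+\frac\mu{k(T-1)}\right).$$

Let $\Delta=\mu/(kT)$. Lemma 1 and Step 5 give $\lambda_E\le1/(c+\Delta)$. Using (8) and $c+\Delta<1$,
$$\frac{\lambda_E}{\lambda^*}\le\frac c{c+\Delta}<1-\Delta.$$
Finally, $T\le2^{2k}$ and $h\ge2^{-3k}$ for large $k$. Hence $\Delta=h^{d+1}/T\ge2^{-(3d+5)k}$, which proves (6). $\square$

## 6 Conclusion

We determined the growth exponent of the smallest distribution-independent efficient set, for every fixed throughput fraction between $2/3$ and 1 and every number of resources. One resource permits cheap exchanges between slots, and the exponent grows logarithmically in $1/(1-\alpha)$. With several resources it grows linearly. For densities with a fixed, sufficiently large Lipschitz constant, near-optimal throughput requires quasi-polynomially many options. So the linear-size sets of [1] cannot be extended to this class.

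We have not determined the constant in the exponent of Theorem 3, or whether that theorem holds for small Lipschitz constants. It also remains open how much Backfilling in arrival order can shorten the list.
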